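\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ID}{ID}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Deterministic Expander Routing: A Short Proof by Stable Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the expander routing problem of Ghaffari, Kuhn, and Su (PODC 2017), each vertex $v$ of a graph of conductance at least $\phi$ sends and receives at most $\deg(v)$ tokens. Chang, Huang, and Su (PODC 2024) showed that in the \congest model, after $n^{O(\epsilon)}+\poly(\phi^{-1})\cdot(\log n)^{O(1/\epsilon)}$ rounds of deterministic preprocessing, every instance can be solved deterministically in $\poly(\phi^{-1})\cdot(\log n)^{O(1/\epsilon)}$ rounds. Their proof combines a hierarchical decomposition, two cut-matching games, deterministic flow algorithms, and a mutual recursion between routing and sorting.

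We give a short proof of this theorem that uses none of these. It analyzes one random process, in which pairs of walkers meet by agreeing on a node one digit at a time. The process is insensitive to each of its random choices, so a short list of seeds, fixed independently of the network, connects most pairs in every expander. Duplicating the remaining pairs connects them all. The vertices find the seeds by exhaustive search, so the algorithm relies on the unrestricted local computation of the \congest model.
\end{abstract}

\section{Introduction}

In the \congest model, the network is a graph $G=(V,E)$ with $n$ vertices and $m$ edges, and the vertices have distinct $O(\log n)$-bit identifiers. In one round, every edge carries an $O(\log n)$-bit message in each direction. Only rounds are counted, and local computation is free.

We call $G$ a \emph{$\phi$-expander} if its conductance is at least $\phi$. A \emph{routing instance} is a set of $O(\log n)$-bit tokens, each labeled with the identifier of its destination, such that each vertex $v$ initially holds at most $\deg(v)$ tokens and is the destination of at most $\deg(v)$ tokens. All tokens must be delivered.

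Ghaffari, Kuhn, and Su~\cite{GKS17} gave a randomized algorithm that takes $\poly(\phi^{-1})\cdot 2^{O(\sqrt{\log n\log\log n})}$ rounds, and Ghaffari and Li~\cite{GL18} removed the $\log\log n$. The algorithm of~\cite{GKS17} can also trade preprocessing time for query time, which is important for subgraph listing~\cite{CPSZ21}. Chang and Saranurak~\cite{CS20} gave a slower, deterministic algorithm without this tradeoff. Chang, Huang, and Su~\cite{CHS24} then obtained the tradeoff deterministically.

\subsection{Our Contribution}

We give a new proof of the main theorem of~\cite{CHS24}. The vertices are given $\phi$ and $\epsilon$, and know nothing else about the network beyond their own edges.

\begin{theorem}\label{thm:main}
Let $G$ be a $\phi$-expander and let $0<\epsilon\le 1$. There is a deterministic \congest algorithm that preprocesses $G$ in $n^{O(\epsilon)}+\poly(\phi^{-1})\cdot(\log n)^{O(1/\epsilon)}$ rounds and then solves any routing instance in $\phi^{-2}\cdot(\log n)^{O(1/\epsilon)}$ rounds.
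\end{theorem}

The degrees of $G$ are arbitrary. All hidden constants are absolute, so $\epsilon$ may depend on $n$. Taking $\epsilon=\sqrt{\log\log n/\log n}$ recovers the single-instance bound of~\cite{CHS24}.

\begin{corollary}
A routing instance on a $\phi$-expander can be solved by a deterministic \congest algorithm in $\poly(\phi^{-1})\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds, including preprocessing.
\end{corollary}

The proof uses four textbook tools: Cheeger's inequality, the Chernoff and Azuma bounds, Batcher's sorting network, and the existence of bounded-degree expanders. Everything else is proved here.

The simplicity has a cost in local computation. Our algorithm uses a list of seeds whose existence we prove by the probabilistic method. The list depends only on $n$, $m$, $\phi$, and $\epsilon$, and each vertex finds it by exhaustive search without communication. The algorithm of~\cite{CHS24} also uses an exhaustive local search, in its cut player, although a smaller one. We make no claim about efficient local computation.

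\subsection{Previous Results and Key Challenges}

\paragraph{Randomized Approach}
The algorithm of~\cite{GKS17} divides the vertices into $k=n^{\epsilon}$ blocks, uses random walks to embed a random graph on each block, and repeats inside the blocks. There are $O(1/\epsilon)$ levels, each costing a polylogarithmic factor.

\paragraph{Deterministic Approach}
The algorithms of~\cite{CS20,CHS24} replace the random graphs with expanders built by a recursive cut-matching game, using deterministic flow algorithms~\cite{CS20,HHS23}. The resulting hierarchy covers only part of each block. To answer queries on it, \cite{CHS24} delegates the uncovered vertices, plays a second cut-matching game to build \emph{shufflers}, and solves routing and sorting by mutual recursion. This is the only earlier proof of the deterministic tradeoff that we know.

We return to the randomized approach and fix its random bits. Two obstacles arise.

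\paragraph{Challenge I -- The Number of Graphs}
Random bits can be fixed once the failure probability is smaller than the reciprocal of the number of inputs~\cite{Adl78,CKP19}. There are $2^{\Theta(n\log n)}$ bounded-degree graphs, whereas the usual analysis gives failure probability $1/\poly(n)$. Independent repetition would need about $n$ runs.

Zuzic, Haeupler, and Roeyskoe~\cite{ZHR23} and Haeupler, Patel, Roeyskoe, Stein, and Zuzic~\cite{HPRSZ24} overcome the analogous obstacle for the number of \emph{demands}. They ask only that most packets be routed, and show that this weaker goal fails with exponentially small probability. We borrow this idea. Their paths are chosen with full knowledge of the graph, while our union bound must also cover the graph, and hence the construction of the whole hierarchy.

\paragraph{Challenge II -- The Last Few Pairs}
In~\cite{ZHR23,HPRSZ24}, one finishes by repeating the algorithm on the packets that remain. This does not work for us. A few packets use too little randomness to pay for a union bound over all graphs.

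\subsection{Our Approach}

\paragraph{One Rule for Edges and Requests}
We write node names with $d=O(1/\epsilon)$ digits. To bring two walkers together, we draw a random digit and let both take random walks conditioned to finish on that digit. After $d$ such phases they stand on the same random node, as in Valiant--Brebner routing~\cite{VB81}. Applying the same rule to the two ends of every \emph{edge} produces the graph on which the next phase walks. This builds a version of the hierarchy of~\cite{GKS17} and routes through it at the same time.

\paragraph{De-randomization by Stability}
The key observation is that changing one walk changes only polylogarithmically many walks of the next phase in expectation, apart from a one-time dependence on $\phi$. This holds whether or not the current graph expands. Conditioning on a digit can amplify a change by a factor of $k$, but averaging over the random digit cancels that factor. Azuma's inequality then gives the exponentially small failure probability needed for Challenge~I. Measuring sensitivity through a coupling follows Varma and Yoshida~\cite{VY21}.

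\paragraph{Duplicating the Survivors}
For Challenge~II, we replace each unconnected pair by two copies, spread the copies out, and try again. The total never grows beyond a linear number, so no pair can keep all its descendants unconnected for long. Giving survivors more copies is a familiar device in parallel load balancing, e.g.,~\cite{LW11}. We spread them with the rounding method of Akbari, Berenbrink, and Sauerwald~\cite{ABS16}.

\paragraph{Expander Sorting}
All of this happens during preprocessing, where we connect the comparators of one fixed sorting network. A query just runs that network. Sorting networks were used on expanders by Su and Vu~\cite{SV19}, and our reduction from routing to sorting follows~\cite{CHS24}. Haeupler and Paramonov~\cite{HP26} similarly route through a fixed embedded network, in a randomized dynamic setting.

\section{Preliminaries}\label{sec:prelim}

We assume that $n$ exceeds a suitable absolute constant, since otherwise one vertex can collect everything.

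\paragraph{Conductance and Sparsity}
Let $\partial S$ be the set of edges leaving $S$, and let $\vol(S)$ be the sum of the degrees in $S$. A graph has \emph{conductance} at least $\phi$ if $|\partial S|\ge\phi\min(\vol(S),\vol(V\setminus S))$ for all $S$. It has \emph{sparsity} at least $\psi$ if $|\partial S|\ge\psi\min(|S|,|V\setminus S|)$ for all $S$. By ball growing, a $\phi$-expander has diameter $O(\phi^{-1}\log n)$. Graphs of maximum degree $O(1)$ and sparsity $\Omega(1)$ exist on every number of vertices; see~\cite{HLW06}.

\paragraph{Mixing and Concentration}
We write $a=(1\pm\eta)b$ for $|a-b|\le\eta b$.

\begin{fact}[Cheeger's inequality~\cite{SJ89}]\label{fact:mix}
Let $P$ be a symmetric stochastic matrix on a set $X$ with $|X|\le N$ and all diagonal entries at least $1/2$. Suppose that $\sum_{x\in S,y\notin S}P(x,y)\ge\gamma|S|$ whenever $|S|\le|X|/2$. Then $|P^t(u,v)-1/|X||\le(1-\gamma^2/2)^t$ for all $u,v$. In particular, $P^t(u,v)=(1\pm N^{-5})/|X|$ for $t\ge12\gamma^{-2}\ln N$.
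\end{fact}

\begin{fact}[Chernoff and Azuma; see~\cite{DP09}]\label{fact:tail}
Let $Y$ be a sum of independent variables in $[0,2]$. If $\E Y\le\mu$, then $\Pr[Y\ge2\mu]\le e^{-\mu/16}$. If $\E Y\ge\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/16}$. A martingale with $M$ steps, each of absolute value at most $\Lambda$, exceeds its initial value by $s$ or more with probability at most $e^{-s^2/(2M\Lambda^2)}$.
\end{fact}

\paragraph{The Bounded-Degree Network}
Until Section~\ref{sec:general}, the network is a graph $H$ with \emph{nodes} $0,\dots,N-1$, where $N=k^d$ and $k\ge2$. Its maximum degree is at most an absolute constant $\delta$, and its sparsity is at least a rational $\psi\in[1/N,1]$. The nodes know $k$, $d$, and $\psi$. Note that $d\le\log N$. We write nodes as $d$-digit numbers in base $k$. A \emph{level-$i$ block} is the set of nodes with a given $i$-digit prefix.

\paragraph{Requests}
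A \emph{request} consists of a first and a second \emph{end}, each held by some node. Both ends carry the request's unique name, an integer in $[0,N^4)$, but neither knows where the other is. A \emph{request set} has at most
\[B:=9\delta+8\]
ends at each node. Some requests are \emph{connected with delay $q$} if the nodes have a reusable $q$-round procedure that, for all these requests at once, carries one message from each end to the other.

\section{The Hierarchical Walk}\label{sec:walk}

Fix a request set, and put
\[D=\lceil128\ln N\rceil,\qquad \Delta=4(\delta D+B).\]
For each edge of $H$, create $D$ \emph{links}, each with one end at either endpoint of the edge. Links and requests are both called \emph{pairs}. Initially each node holds at most $\Delta/4$ ends. Since $H$ is connected, there are at least $DN/2$ links.

A \emph{configuration} either places each end at a node or declares it \emph{lost}, with at most $\Delta$ ends per node. A link is \emph{intact} if neither of its ends is lost. A configuration defines a transition matrix $P$ by
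\[P(x,y)=\frac{\text{number of intact links between $x$ and $y$}}{2\Delta}\qquad(x\ne y),\]
with the remaining mass on the diagonal. Thus $P$ is symmetric and doubly stochastic, and its diagonal entries are at least $1/2$.

\subsection{The Process}

There are $d$ phases. Phase $i$ uses walks of length $\tau_i=\lceil12\gamma_i^{-2}\ln N\rceil$, where $\gamma_1=\psi D/(2\Delta)$ and $\gamma_i=D/(8\Delta)$ for $i\ge2$. So $\tau_1=O(\psi^{-2}\log N)$, and $\tau_i=O(\log N)$ for $i\ge2$.

In phase $i$, let $w_u$ be the distribution of a $\tau_i$-step walk from $u$ under the current matrix $P$. We regard it as a vector indexed by sequences of nodes. Let $w_{u,c}$ be its restriction to the walks whose last node has $i$-th digit $c$, and let
\begin{equation}\label{eq:nu}
\nu_{u,c}=\frac{w_{u,c}}{\max(\|w_{u,c}\|_1,\,1/k)}.
\end{equation}
This is the walk conditioned on finishing at digit $c$, except that its total mass is less than one when that digit is unlikely. The phase has three steps.

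\begin{enumerate}
\item Each pair draws a uniform \emph{color} $c\in\{0,\dots,k-1\}$.
\item Each end that is not yet lost acts independently. If it is at $u$ and its pair has color $c$, it draws the walk $p$ with probability $\nu_{u,c}(p)$. With the remaining probability it draws no walk and is lost.
\item For $1\le t\le\tau_i$, call the \emph{cell} $(x,t)$ \emph{crowded} if more than $\Delta$ of the walks drawn in Step~2 are at $x$ after $t$ steps. Every end whose walk visits a crowded cell is lost. Every other end that drew a walk moves to its last node.
\end{enumerate}

The \emph{move} of a pair consists of its color and the outcomes of Step~2 for its two ends. Given the current configuration, the moves of different pairs are independent. The next configuration is a function of the moves.

After phase $i$, every surviving end lies in the level-$i$ block spelled by the colors of its pair. This follows by induction: the links used in phase $i$ stay within level-$(i-1)$ blocks, so the walks preserve the earlier digits. In particular, \emph{if both ends of a request survive all $d$ phases, they finish at the same node.}

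\subsection{Implementation}

For now the nodes share a random string. They read colors from it by name, so the two ends of a pair agree without communicating.

\begin{lemma}\label{lem:implement}
For every outcome of the random choices, the process can be run in $k\cdot\poly(\psi^{-1})\cdot(\log N)^{O(d)}$ rounds. Afterwards, the requests with no lost end are connected with delay $\psi^{-2}(\log N)^{O(d)}$, and the node where each request end started knows whether that request is among them.
\end{lemma}

\begin{proof}
An \emph{exchange} sends one message each way over every intact link. Let $Q_i$ be its cost in rounds after phase $i$, so that $Q_0\le D$. One exchange tells each node its row of $P$. We implement phase $i$, with $\tau=\tau_i$, using the exchanges available at its start.

Let $h_t(x,c)$ be the probability that $t$ steps from $x$ finish at a node with $i$-th digit $c$. The nodes compute these values for all $t\le\tau$ and all $c$ from
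\[h_t(x,c)=\sum_yP(x,y)\,h_{t-1}(y,c).\]
Each value is a multiple of $(2\Delta)^{-t}$ and fits in $O(\tau)$ messages, so this takes $O(k\tau^2)$ exchanges.

An end at $u$ with color $c$ starts a walk with probability $\min(1,kh_\tau(u,c))$. A walk at $x$ with $t$ steps left goes to $y$ with probability $P(x,y)h_{t-1}(y,c)/h_t(x,c)$. The product telescopes to~\eqref{eq:nu}.

These transition probabilities do not depend on which end owns the walk. So, as in~\cite{DMPU15}, a node only needs to tell each neighbor \emph{how many} walks of each color it is passing on. It numbers these walks and records how incoming walks continue as outgoing ones. All walks are thus drawn in full in $O(k\tau)$ exchanges, however congested they are, and each node knows which of its cells are crowded.

Now the ends themselves follow the recorded walks, and are dropped at the first crowded cell. At most $\Delta$ ends leave any node in any step, so a step takes $\Delta$ exchanges. The same bound applies to messages that later follow these ends forwards or backwards.

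To cross a link after the phase, a message retraces the walk of one end, crosses the link in its old position, and follows the walk of the other end. It is discarded if that end was lost. Hence $Q_i\le(2\tau_i\Delta+1)Q_{i-1}$, and
\[Q_i\le\psi^{-2}(\log N)^{O(d)}\qquad\text{for all $i\le d$.}\]
To cross a request, a message follows one end through all phases, and then follows the other end back. This takes at most $\sum_i2\tau_i\Delta Q_{i-1}=\psi^{-2}(\log N)^{O(d)}$ rounds. A test message in each direction reveals which requests are connected.
\end{proof}

\section{Core Tools: Mixing and Stability}\label{sec:tools}

Let $F$ be the number of ends that are lost after phase $d$. We show that $F$ has small expectation, and then that it is sharply concentrated. Only the first part uses expansion.

\subsection{Mixing}

\begin{lemma}\label{lem:mean}
$\E F\le1$.
\end{lemma}

\begin{proof}
Let $C_i$ be the configuration after phase $i$. We compare it with an \emph{ideal} configuration $C_i^*$. Put $C_0^*=C_0$. For $i\ge1$, place each end at an independent uniform node of the level-$i$ block spelled by the colors of its pair. No end of $C_i^*$ is lost, and different pairs are independent.

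For $i<d$, call $C_i^*$ \emph{good} if each node holds at most $\Delta/2$ ends and its matrix satisfies
\begin{equation}\label{eq:mix}
P^{\tau_{i+1}}(u,v)=(1\pm N^{-5})/|X|\qquad\text{for every level-$i$ block $X$ and all $u,v\in X$.}
\end{equation}
By Fact~\ref{fact:mix} and the sparsity of $H$, the configuration $C_0^*$ is good.

\emph{Ideal configurations are good.} Let $1\le i<d$. A node holds at most $\Delta/4$ ends in expectation, so it holds more than $\Delta/2$ with probability at most $e^{-\Delta/64}\le N^{-8}$. Next, let $S$ be a nonempty subset of a level-$i$ block $X$, with $|S|\le|X|/2$. A given link joins $S$ to $X\setminus S$ with probability
\[\frac{|X|}{N}\cdot2\cdot\frac{|S|}{|X|}\Bigl(1-\frac{|S|}{|X|}\Bigr)\ge\frac{|S|}{N}.\]
There are at least $DN/2$ links, so at least $D|S|/4$ of them do so, except with probability $e^{-D|S|/32}\le N^{-4|S|}$. There are at most $N^s$ sets of size $s$. By a union bound and Fact~\ref{fact:mix} with $\gamma=D/(8\Delta)$, the configuration $C_i^*$ is good except with probability $O(N^{-3})$.

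\emph{The process follows the ideal one.} Suppose that $C_{i-1}=C_{i-1}^*$ and that this configuration is good. Consider an end with color $c$ at a node $u$ of the level-$(i-1)$ block $X$. By~\eqref{eq:mix}, the denominator in~\eqref{eq:nu} is at most $(1+N^{-5})/k$. So the end draws a walk to any given node of the $c$-th sub-block of $X$ with probability at least $(1-2N^{-5})k/|X|$. We can therefore couple the two processes so that all ends draw walks to their positions in $C_i^*$, except with probability $O(\Delta N^{-4})$.

It remains to exclude crowded cells. Since $\nu_{u,c}\le kw_{u,c}$, averaging over the color gives $\frac1k\sum_c\nu_{u,c}\le w_u$. The expected number of walks in a cell $(x,t)$ is thus at most $\sum_u(\Delta/2)P^t(u,x)=\Delta/2$. Pairs contribute independently, so the cell is crowded with probability at most $e^{-\Delta/32}\le N^{-16}$. There are $N\tau_i=O(N^3\log N)$ cells. Altogether, $C_i=C_i^*$ except with probability $O(N^{-3})$.

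Summing over the phases, no end is lost except with probability $O(dN^{-3})$. There are at most $N\Delta$ ends, so $\E F=O(d\Delta N^{-2})\le1$.
\end{proof}

\subsection{Stability}

The \emph{distance} between two configurations of the same pairs is the number of ends on which they differ. Put $K_i=17\tau_i\Delta$.

\begin{lemma}\label{lem:stable}
Phase $i$ has the following properties.
\begin{enumerate}
\item[(a)] In any list of moves, replacing the move of one pair changes the resulting configuration by distance at most $K_i$.
\item[(b)] Runs of the phase from any two configurations at distance $r$ can be coupled so that the expected distance between the results is at most $K_i^2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_i$.

(a) The old and new walks of the pair visit at most $4\tau$ cells, and only these cells can change between crowded and uncrowded. A cell that changes is uncrowded in one of the two versions, so at most $\Delta$ ends of other pairs visit it. Hence at most $2+4\tau\Delta\le K_i$ ends are affected.

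(b) By (a), it suffices to couple the moves so that at most $K_ir$ of them differ in expectation. Use primes for the second configuration, and give each pair the same color in both runs.

At most $r$ pairs differ between the configurations. We allow their moves to differ. Let $Z$ be the set of nodes that hold an end of such a pair in either configuration. Then $|Z|\le4r$, and $P$ and $P'$ have the same rows outside $Z$. Walks from $u$ under $P$ and $P'$ can be kept together until they visit $Z$, so
\[\|w_u-w'_u\|_1\le2\sum_{t<\tau}P^t(u,Z).\]

Now consider an end of any other pair. If it is not already lost, it is at the same node $u$ in both configurations. For color $c$, let $a$ and $a'$ be the two denominators in~\eqref{eq:nu}. We have $a\ge1/k$, $\|w'_{u,c}\|_1\le a'$, and $|a-a'|\le\|w_{u,c}-w'_{u,c}\|_1$. Therefore
\[\|\nu_{u,c}-\nu'_{u,c}\|_1\le\frac{\|w_{u,c}-w'_{u,c}\|_1}{a}+\|w'_{u,c}\|_1\,\frac{|a-a'|}{aa'}\le2k\,\|w_{u,c}-w'_{u,c}\|_1.\]
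The left side bounds the total variation distance between the two outcomes of Step~2, including the outcome of being lost. Couple these outcomes optimally, independently for different ends. Averaged over the color, the probability that they differ is at most
\[\frac1k\sum_c2k\,\|w_{u,c}-w'_{u,c}\|_1=2\|w_u-w'_u\|_1\le4\sum_{t<\tau}P^t(u,Z).\]
The factor $k$ has cancelled. Each node holds at most $\Delta$ ends and $P$ is doubly stochastic, so these probabilities sum to at most $4\Delta\tau|Z|\le16\tau\Delta r$. In expectation, at most $r+16\tau\Delta r\le K_ir$ moves differ.
\end{proof}

\begin{corollary}\label{cor:tail}
There is a number $A=\poly(\psi^{-1})\cdot(\log N)^{O(d)}$, depending only on $k,d,\psi$, such that $\Pr[F>N]\le e^{-N/A}$.
\end{corollary}

\begin{proof}
Reveal the moves one at a time, phase by phase. The conditional expectations of $F$ form a martingale with at most $dN\Delta$ steps.

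Fix the history before some move of phase $i$, and compare two values of that move. Give the remaining moves of the phase the same values in both runs, which is possible by independence. By Lemma~\ref{lem:stable}(a), the configurations after phase $i$ are at distance at most $K_i$. Applying Lemma~\ref{lem:stable}(b) to each later phase, the final configurations are at expected distance at most
\[\Lambda:=\prod_{j=1}^dK_j^2=\psi^{-4}(\log N)^{O(d)}.\]
The two values of $F$ differ by at most the final distance, so every martingale step has absolute value at most $\Lambda$. By Lemma~\ref{lem:mean}, $F>N$ implies $F-\E F\ge N/2$. Azuma's inequality gives the claim with $A=8d\Delta\Lambda^2$.
\end{proof}

\section{Solving the Connection Tasks}\label{sec:tasks}

We now solve two tasks on $H$ deterministically.

\begin{definition}[\textbf{Task 1}]
Given a request set whose names are less than $N^2$, connect all its requests.
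\end{definition}

\begin{definition}[\textbf{Task 2}]
Given any request set, connect all but at most $N$ of its requests, and let each end know whether its request is connected.
\end{definition}

\subsection{Task 2: Fixing the Seeds}

\begin{lemma}\label{lem:weak}
Task 2 can be solved deterministically in $k\cdot\poly(\psi^{-1})\cdot(\log N)^{O(d)}$ rounds, with delay $\psi^{-2}(\log N)^{O(d)}$.
\end{lemma}

\begin{proof}
Fix $k,d,\psi$. An \emph{input} is a graph $H$ as in Section~\ref{sec:prelim} together with a request set. It is described by $O(N)$ integers of $O(\log N)$ bits, so there are $2^{O(N\log N)}$ inputs.

The algorithm of Lemma~\ref{lem:implement} makes a bounded number of random choices, with rational probabilities of bounded denominator, where both bounds depend only on $k,d,\psi$. Its run is therefore determined by the input and a uniform \emph{seed} from a fixed finite set.

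Draw $R$ independent seeds. By Corollary~\ref{cor:tail}, the probability that all of them give $F>N$ on a fixed input is at most $e^{-RN/A}$. For a suitable $R=O(A\log N)$, this is less than the reciprocal of the number of inputs. Hence there is a list of $R$ seeds that contains, for every input, a seed with $F\le N$. Each node finds the lexicographically first such list by simulating all lists on all inputs.

The nodes run the process with each seed in the list. After each run they count the unconnected requests on a BFS tree, which takes $O(\psi^{-1}\log N)$ rounds. They keep the first run that leaves at most $N$. The bounds follow from Lemma~\ref{lem:implement}.
\end{proof}

\subsection{Task 1: Duplicating the Survivors}

The next lemma is a special case of the method of~\cite{ABS16}. We include its proof.

\begin{lemma}\label{lem:balance}
Suppose that the nodes hold at most $4N$ items, with at most $2B$ at each node. In $\poly(\psi^{-1},\log N)$ deterministic rounds, the items can be moved so that each node holds at most $B$. The movement can be replayed, in either direction, in $O(\psi^{-2}\log N)$ rounds.
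\end{lemma}

\begin{proof}
Add $4\delta$ dummy items at every node, and let $y_0$ be the resulting load vector. The nodes compute the diffusion
\[y_{t+1}(u)=y_t(u)+\sum_{v\sim u}\frac{y_t(v)-y_t(u)}{2\delta}\]
exactly, using $O(t+1)$-bit numbers at step $t$. Each step takes averages, so $4\delta\le y_t(u)\le2B+4\delta$. By Fact~\ref{fact:mix}, after $T=O(\psi^{-2}\log N)$ steps every $y_T(u)$ is at most twice the average load, and hence at most $8+8\delta$.

Put $f_t(u)=\sum_{s<t}y_s(u)/(2\delta)$. In step $t=0,\dots,T-1$, node $u$ sends $\lfloor f_{t+1}(u)\rfloor-\lfloor f_t(u)\rfloor=O(1)$ items to each neighbor. After $t$ steps it holds
\[y_0(u)+\sum_{v\sim u}\bigl(\lfloor f_t(v)\rfloor-\lfloor f_t(u)\rfloor\bigr)\]
items. Without the floors this would equal $y_t(u)$, so it is within $\delta$ of $y_t(u)$. The node always has enough items for the next step, since it sends at most $y_t(u)/2+\delta\le y_t(u)-\delta$. Its final load is at most $8+9\delta=B$. Discard the dummies.
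\end{proof}

\begin{theorem}\label{thm:connect}
Task 1 can be solved deterministically in $k\cdot\poly(\psi^{-1})\cdot(\log N)^{O(d)}$ rounds, with delay $\psi^{-2}(\log N)^{O(d)}$.
\end{theorem}

\begin{proof}
Let $\mathcal R_0$ be the given request set, and let $J=\lfloor\log_2N\rfloor+1$. For $j=0,\dots,J$, apply Lemma~\ref{lem:weak} to $\mathcal R_j$. If $j<J$, form $\mathcal R_{j+1}$ as follows. Each unconnected request, with name $a$, produces two copies with names $2a$ and $2a+1$, by duplicating both of its ends in place. The copies have at most $4N$ ends, with at most $2B$ at each node. Lemma~\ref{lem:balance} turns them into a request set $\mathcal R_{j+1}$. All names stay below $2^JN^2\le N^4$.

Every original request has a connected descendant, where a request counts as its own descendant. Otherwise it would have $2^J>N$ unconnected descendants in $\mathcal R_J$, contradicting Lemma~\ref{lem:weak}.

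To deliver messages, replay the construction. A message is duplicated and moved together with its end. It crosses every connected descendant, and is then passed back from copies to their parents on the other side. An end that receives the message more than once forwards it only once. The delay is the sum of $O(\log N)$ delays from Lemma~\ref{lem:weak} and replays from Lemma~\ref{lem:balance}.
\end{proof}

\section{Routing on General Expanders}\label{sec:general}

It remains to construct $H$ from $G$ and to answer queries. Set
\[d=\min\bigl(\lceil1/\epsilon\rceil,\lceil\log_2n\rceil\bigr),\qquad k=\bigl\lceil(2m)^{1/d}\bigr\rceil,\qquad N=k^d.\]
Then $2m\le N\le2^d\cdot2m$, $k=O(n^{2\epsilon})$, and $\log N=O(\log n)$.

\subsection{Expander Split}

We use the standard expander split (see~\cite{CS20}), padded to exactly $N$ nodes. A \emph{port} is an incidence between a vertex and an edge of $G$. Using subtree sums on a BFS tree, the vertices learn $n$ and $m$ and number the ports $0,\dots,2m-1$ in $O(\phi^{-1}\log n)$ rounds.

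Assign node $x\in\{0,\dots,N-1\}$ to port $\lfloor2mx/N\rfloor$. The nodes assigned to the ports of $v$ form the \emph{cloud} of $v$, whose size is between $\deg(v)$ and $2^d\deg(v)$. On each cloud, put a graph of maximum degree $O(1)$ and sparsity $\Omega(1)$. For each edge of $G$, join the first nodes of its two ports. Call the result $H$. Its maximum degree is an absolute constant, and one round of $G$ simulates one round of $H$.

\begin{lemma}
The graph $H$ has sparsity $\Omega(\phi2^{-d})$.
\end{lemma}

\begin{proof}
Let $S$ be a set of nodes, and let $e=|\partial_HS|$. Let $U$ be the set of vertices with more than half of their cloud in $S$, and let $S'$ be the union of their clouds. The clouds have sparsity $\Omega(1)$, so $|S\triangle S'|=O(e)$. Each node has at most one edge leaving its cloud, so $|\partial_GU|\le e+|S\triangle S'|=O(e)$. Therefore
\[\min(|S|,N-|S|)\le|S\triangle S'|+2^d\min\bigl(\vol(U),\vol(V\setminus U)\bigr)=O(2^de/\phi).\qedhere\]
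\end{proof}

Since $H$ is connected, its sparsity is also at least $1/N$. So all nodes can choose the same rational $\psi=\Omega(\phi2^{-d})$ satisfying the assumptions of Section~\ref{sec:prelim}.

\subsection{Routing by Sorting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Batcher's network~\cite{Bat68} sorts $2N$ \emph{wires} with $O(\log^2N)$ layers of disjoint comparators, and depends only on $N$. Let node $x$ host wires $x$ and $N+x$.

\paragraph{Preprocessing}
Form one request set from the comparators of each layer. For each $s\le\log_2N$, form another from all pairs of wires $(j-2^s,j)$. Name each request by its smaller wire. Each set has at most $4\le B$ ends per node, and the nodes can create these ends locally. Apply Theorem~\ref{thm:connect} to each of the $O(\log^2N)$ sets. The nodes can now sort, undo a sort by reversing its recorded swaps, and communicate between wires at distance $2^s$.

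\paragraph{Query}
Empty wires hold blanks with key $\infty$.
\begin{enumerate}
\item Each vertex puts its tokens on the wires $x$ of distinct nodes $x$ in its cloud. Sort by destination. There are at most $N$ tokens, so they all remain on wires below $N$.

\item Each token finds the first wire $g$ that holds a token with its destination. For the token on wire $j$, start with $g_0(j)=j$. Put $g_{s+1}(j)=g_s(j-2^s)$ if wire $j-2^s$ holds a token with the same destination, and $g_{s+1}(j)=g_s(j)$ otherwise. By induction $g_s(j)=\max(g,\,j-2^s+1)$, so $\lceil\log_2N\rceil$ steps suffice. The token takes the \emph{rank} $r=j-g$. Tokens destined for $v$ now have distinct ranks less than $\deg(v)$.

\item A token of rank $r$ destined for $v$ takes the key $(\ID(v),r,1)$. Each vertex $v$ creates \emph{markers} with keys $(\ID(v),r,0)$ for $0\le r<\deg(v)$, and puts them on the wires $N+x$ of distinct nodes $x$ in its cloud. Sort lexicographically. Each token now directly follows a marker created by its destination.

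\item Each token moves down one wire and joins its marker. Undo the second sort. Every marker returns to the vertex that created it, and so every token is delivered.
\end{enumerate}

\paragraph{Round Complexity Analysis}
A query uses the connected request sets $O(\log^2N)$ times. It therefore takes
\[\psi^{-2}(\log N)^{O(d)}=\phi^{-2}(\log n)^{O(1/\epsilon)}\]
rounds. Preprocessing takes $kW$ rounds, where $W=\poly(\phi^{-1})\cdot(\log n)^{O(1/\epsilon)}$. Finally,
\[kW\le k^2+W^2=O(n^{4\epsilon})+\poly(\phi^{-1})\cdot(\log n)^{O(1/\epsilon)}.\qedhere\]
\end{proof}

\end{document}
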